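# How much can a linear domain classifier miss?

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard error bound for domain adaptation is stated in terms of the $\mathcal H\Delta\mathcal H$-divergence, while the quantity usually measured is the smaller $\mathcal H$-divergence. We study this substitution for linear classifiers on $n$ binary features and ask two questions. How large can the ratio of the two divergences be? And what property of the source domain keeps it small?

We show that the largest ratio is $n^{3/2}$, up to a factor of $\log n$ in either direction. In particular, there are domains that share a perfect linear classifier, that no linear discriminator separates with advantage above $O(n^{-3/2}\log n)$, and between which no learner can adapt.

If no source feature is nearly determined by the others, a polylogarithmic factor suffices. For independent features of bounded bias, $\mathcal H$-divergence at most $\delta$ implies $\mathcal H\Delta\mathcal H$-divergence at most $\delta\log^{2+o(1)}(1/\delta)$, for every target and in every dimension. The exponent 2 is optimal.

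**Keywords** Domain adaptation · Learning theory · Linear threshold functions · Littlewood–Offord theory

## 1 Introduction

Suppose that a linear classifier has been trained on book reviews, each represented by the words it contains, and is to be used on reviews of appliances. A common precaution is to train a second linear classifier to tell the two collections apart. If this fails, the collections are declared close.

The justification offered for this practice is the bound of Ben-David et al. (2010a). For every $h$ in a class $\mathcal H$,

$$\epsilon_T(h)\le \epsilon_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)+\lambda, \tag{1}$$

where $\epsilon_S$ and $\epsilon_T$ are the source and target errors and $\lambda=\min_{h\in\mathcal H}(\epsilon_S(h)+\epsilon_T(h))$. The divergence in (1) compares the domains on regions where *two* hypotheses disagree. A domain classifier uses *one* hypothesis, and so measures only $d_{\mathcal H}$. Ben-David et al. make this substitution in their experiments (their Sect. 7.2), and they note that it gives a lower bound where the theory needs an upper bound.

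Our first question is how much the substitution can lose on $n$ binary features. We prove that

$$c\,\frac{n^{3/2}}{\log n}\;\le\;\sup_{\mathcal D_S\ne\mathcal D_T}\frac{d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)}{d_{\mathcal H}(\mathcal D_S,\mathcal D_T)}\;\le\; C\,n^{3/2}\log n .$$

The exponent has two sources. A linear score can take about $n$ different orders of magnitude on the cube, and rounding $n$ weights to integers introduces noise of size $\sqrt n$. The lower bound, which is our main result, shows that both costs must be paid at once.

The domains in the lower bound are concentrated extremely close to hyperplanes. Our second question is whether some randomness in the source features prevents this. It does, and nothing need be assumed about the target.

Section 2 reviews earlier work and Sect. 3 fixes the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 answers the second question, and Sect. 7 treats combinations of more than two hypotheses. Section 8 lists what remains open.

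## 2 Related work

The $\mathcal H$-divergence originates with Kifer et al. (2004), and its use in adaptation with Ben-David et al. (2006). Later work avoids the gap between the two divergences. Ganin and Lempitsky (2015) assume that the discriminator class contains $\mathcal H\Delta\mathcal H$. Kuroki et al. (2019) and Zhang et al. (2019) fix one of the two hypotheses. Ben-David et al. (2010b) show that neither the divergence nor $\lambda$ can be dropped from (1).

For unrestricted real features no comparison is possible. Zaitsev (1998) constructed planar distributions that are arbitrarily close on all half-planes but differ by $1/2$ on a quadrant. Such examples do not transfer directly to the cube, because encoding a point in bits creates new linear classifiers. Gerber et al. (2023) compare the halfspace distance with total variation when both distributions are regular. Bobkov and Götze (2024) compare transport distance with its one-dimensional projections.

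The closest earlier result is from circuit complexity. Hansen and Podolskii (2010) write any threshold function as a disjoint union of linear equality tests, using $O(n)$ tests for each of $O(n\log n)$ bit positions. With Lemma 1 below, this bounds our ratio by $O(n^2\log n)$. Treating large weights one scale at a time goes back at least to Goldmann et al. (1992). We know of no earlier polynomial lower bound on the ratio.

Several of our tools are borrowed. Band-limited rounding comes from quantization theory (Widrow et al. 1996). Sherstov (2013) used random weights to obtain hard intersections of halfspaces, and weights of the form $1/y$ appear in the discrepancy of the greater-than function (Srinivasan and Yehudayoff 2023). We also use the sumset argument of Halász (1977), the doubling argument of Hyers (1941), dissociated sets as in Tao and Vu (2009), and integral representations by halfspaces as in Kůrková et al. (1997).

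## 3 A model of domains with binary features

Let $\mathcal X=\{-1,1\}^n$ with $n\ge2$. The class $\mathcal H$ consists of the functions $\operatorname{sign}\ell$, where the *score* $\ell$ is affine and has no zero on $\mathcal X$. It includes the two constants.

For a finitely supported signed measure $\nu$ on a Euclidean space, write $\nu(f)=\sum_x\nu(x)f(x)$ and $\|\nu\|_1=\sum_x|\nu(x)|$. Let $\|\nu\|_{\mathcal H}$ be the maximum of $|\nu(h)|$ over linear classifiers $h$ on that space. For $\nu=\mathcal D_S-\mathcal D_T$, the two divergences are

$$d_{\mathcal H}=\|\nu\|_{\mathcal H},\qquad d_{\mathcal H\Delta\mathcal H}=\max_{h,h'\in\mathcal H}|\nu(hh')|=\max_{h\in\mathcal H}\|h\nu\|_{\mathcal H}.$$

We write $e(z)=e^{2\pi iz}$, and $c,C$ for positive constants that may change from line to line. Three standard facts are used repeatedly.

* **(F1)** Every $h\in\mathcal H$ has a score with $1\le|\ell|\le W$ on $\mathcal X$, where $\log W=O(n\log n)$ (Muroga et al. 1961).
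* **(F2)** The indicator of a halfspace is $(1+h)/2$, so its $\nu$-measure is at most $\|\nu\|_{\mathcal H}$ in absolute value. Each vertex of the cube is cut off by a halfspace, so on $\mathcal X$ we have $\|\nu\|_1\le2^n\|\nu\|_{\mathcal H}$.
* **(F3)** The integral $\int_0^z\sin s\,ds/s$ is bounded, is $O(z)$ near zero, and is $\pi/2+O(1/z)$ for large $z$. Integration by parts gives $|\int_{s_0}^{s_1}g(s)\sin(bs)\,ds/s|\le C(\sup|g|+\operatorname{Var}g)$, where $\operatorname{Var}$ denotes total variation.

Finally, let $\kappa(y)$ be the probability density proportional to $(\sin(\pi y/4)/y)^4$, and let $\rho(s)=\int\kappa(y)e(sy)\,dy$. The function $\rho$ is even, twice continuously differentiable, and zero for $|s|\ge1/2$. It satisfies $|\rho(s)|\le e^{-cs^2}$, and $\rho(s)=1-\alpha s^2+o(s^2)$ near zero for some $\alpha>0$.

## 4 A bound relating the two divergences

### 4.1 Equality tests

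On a finite set, a linear classifier can be restricted to a hyperplane at no cost. The following lemma is folklore in circuit complexity.

**Lemma 1** *For every affine function $\ell$, every $h'\in\mathcal H$ and every signed measure $\nu$ on $\mathcal X$,*
$$|\nu(\mathbf 1[\ell=0]\,h')|\le\|\nu\|_{\mathcal H}.$$

*Proof* Let $\ell'$ be a score for $h'$. For large $N$, we have $2\cdot\mathbf 1[\ell=0]\,h'=\operatorname{sign}(N\ell+\ell')-\operatorname{sign}(N\ell-\ell')$ on $\mathcal X$. □

The next lemma shows that one particular smooth function of a score is exactly an average of equality tests. Let $F$ be the convolution of $n+1$ copies of $\kappa$.

**Lemma 2** *For every affine function $\ell$ there is a random affine function $\tilde\ell$ such that $\Pr[\tilde\ell(x)=0]=F(\ell(x))$ for all $x\in\mathcal X$.*

*Proof* Write $\ell(x)=\sum_{i=0}^nw_ix_i$ with $x_0=1$. By Poisson summation, for $|s|\le1/2$,
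$$\sum_{j\in\mathbb Z}\kappa(j-w_i)e(sj)=\rho(s)e(sw_i).$$
Taking $s=0$ shows that the numbers $\kappa(j-w_i)$ form a probability distribution on $\mathbb Z$. Draw $v_i$ from it, independently for each $i$, and put $\tilde\ell(x)=\sum_iv_ix_i$. Since $x_i=\pm1$ and $\rho$ is even,
$$\Pr[\tilde\ell(x)=0]=\int_{-1/2}^{1/2}\mathrm E\,e(s\tilde\ell(x))\,ds=\int\rho(s)^{n+1}e(s\ell(x))\,ds=F(\ell(x)).\qquad\square$$

### 4.2 Bounding the $\mathcal H\Delta\mathcal H$-divergence

**Theorem 1** *For every signed measure $\nu$ on $\mathcal X$ and every $h\in\mathcal H$,*
$$\|h\nu\|_{\mathcal H}\le Cn^{3/2}\log n\,\|\nu\|_{\mathcal H}.$$
*Consequently $d_{\mathcal H\Delta\mathcal H}\le Cn^{3/2}\log n\cdot d_{\mathcal H}$ for all pairs of domains, and*
$$\epsilon_T(h)\le\epsilon_S(h)+Cn^{3/2}\log n\cdot d_{\mathcal H}(\mathcal D_S,\mathcal D_T)+\lambda .$$

*Proof* By (F2) we may assume that $n$ is large. Let $G(y)=F(y-\sqrt n)-F(y+\sqrt n)$. This function is odd and $\int|G|\le2$. Since $|F'|\le2$, we also have $|G(y)|\le4|y|$. The Fourier representation of $F$ and (F3) give
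$$c_n:=\int_0^\infty G(y)\frac{dy}y=2\pi\int_0^{1/2}\rho(s)^{n+1}\sin(2\pi s\sqrt n)\,ds .$$
By dominated convergence, $\sqrt n\,c_n\to2\pi\int_0^\infty e^{-\alpha u^2}\sin(2\pi u)\,du$. The limit is positive because $e^{-\alpha u^2}$ is strictly decreasing. Hence $c_n\ge c/\sqrt n$.

Let $\ell$ be a score for $h$ as in (F1). The two bounds on $G$ show that, on $\mathcal X$,
$$\Big|c_nh(x)-\int_{2^{-n}/W}^{2^n}G(t\ell(x))\frac{dt}t\Big|\le6\cdot2^{-n}.$$
Lemmas 1 and 2 give $|\nu(G(t\ell)h')|\le2\|\nu\|_{\mathcal H}$ for every $t$ and every $h'\in\mathcal H$. Using (F2) for the error term, we obtain
$$c_n|\nu(hh')|\le\big(2\ln(4^nW)+6\big)\|\nu\|_{\mathcal H}.$$
This proves the first claim. The others follow from it and (1). □

## 5 Domains that nearly attain the bound

We divide the features into $k$ blocks of length $m$. The case needed here is $k=2$, and larger $k$ is used in Sect. 7. In this section constants may depend on $k$, the length $m$ is large, and $\mathrm E$ denotes the average over $x\in\{-1,1\}^m$.

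Each block receives a score $w\cdot x$. We spread the magnitude of this score evenly over about $m$ scales, and let the product of the signs decide the domain. The difficulty is that a discriminator may use any weights, including roundings and truncations of $w$.

For a number or vector $\xi$, let $\langle\xi\rangle$ be its Euclidean distance from the nearest point with coordinates in $\frac12\mathbb Z$. This quantity is even and subadditive, and
$$M(\xi):=\mathrm E\,e(\xi\cdot x)=\prod_i\cos(2\pi\xi_i)\quad\text{satisfies}\quad|M(\xi)|\le e^{-\langle\xi\rangle^2}.$$
We first choose weights that cannot be rounded accurately at any of the relevant scales.

**Lemma 3** *Let $c_0=1/3000$. There is $w\in[\frac12,1]^m$ such that $\langle tw\rangle\ge c_0\sqrt m\,\min(|t|,1)$ whenever $|t|\le e^{m/10}$.*

*Proof* Given in the Appendix. □

Fix this $w$. Put $A=m^k$ and $B=\exp(c_0^2m/100)$, and define
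$$\psi(y)=2\pi y\kappa(y),\qquad\varphi(y)=\int_A^B\psi(ry)\,dr,\qquad Z=\mathrm E|\varphi(w\cdot x)| .$$
The function $\varphi$ is odd and has the sign of its argument. It behaves like a multiple of $1/y$ for $1/B\ll|y|\ll1/A$. Since $\psi(y)=-i\int\rho'(t)e(-ty)\,dt$, we have
$$\varphi(y)=-i\int g(t)e(-ty)\,dt,\qquad g(t)=\int_{t/B}^{t/A}\frac{\rho'(u)}u\,du .$$
The function $\rho'(u)/u$ is bounded and vanishes for $|u|\ge1/2$. Hence $g$ vanishes outside $[-B,B]$, and
$$\sup|g|+\operatorname{Var}g\le C,\qquad|g'|\le Cm^{-k}. \tag{2}$$
Define the real function $\Phi(\xi)=\int g(t)M(\xi-tw)\,dt$, so that
$$\mathrm E[\varphi(w\cdot x)e(\xi\cdot x)]=-i\Phi(\xi). \tag{3}$$

The proof rests on two lemmas. The first says that $\Phi$ is small unless $\xi$ is close to a multiple of $w$, modulo half-integers. Write $d(\xi)=\min_{|t|\le B}\langle\xi-tw\rangle$.

**Lemma 4** *We have $Z\ge c\sqrt m$, and $|\Phi(\xi)|\le Cm^{-1/2}e^{-d(\xi)^2/2}$ for all $\xi$.*

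*Proof* Given in the Appendix. □

The second describes $\Phi$ along an arbitrary ray. Up to a certain frequency, any weight vector acts like a multiple of $w$ plus an independent offset. Beyond that frequency, it loses a further factor of $\sqrt m$. Let $q(y)=\int_{-2}^2e(-\tau y)\,d\tau=\sin(4\pi y)/(\pi y)$.

**Lemma 5** *For every $v\in\mathbb R^m$ there is $\sigma(v)\in(0,\infty]$ with the following properties. The constants do not depend on $v$ or $S$.*

*(a) For every finite $S\in(0,\sigma(v)]$ there is $a\in\mathbb R$ such that, with $u=v-aw$,*
$$\Phi(sv)=g(as)\,\mathrm E[q(w\cdot x)e(su\cdot x)]+O(m^{-k})\qquad(0\le s\le S).$$

*(b) For every $S>\sigma(v)$, we have $\int_0^S|\Phi(sv)|\,ds\le CS/m$.*

*Proof* Given in the Appendix. □

Let $\gamma_k=k-\frac12$ for even $k$, and $\gamma_k=k-1$ for odd $k$.

**Proposition 1** *For $k\ge2$, the signed measure $\nu(x_1,\dots,x_k)=2^{-km}\prod_j\varphi(w\cdot x_j)$ on $\{-1,1\}^{km}$ satisfies*
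$$\|\nu\|_{\mathcal H}\le Cm^{-\gamma_k}\log m\,\|\nu\|_1 .$$

*Proof* By Lemma 4, $\|\nu\|_1=Z^k\ge cm^{k/2}$. Let $h$ have score $\ell=\theta+\sum_jv_j\cdot x_j$ as in (F1). Put $S_0=m^{-k}/W$ and $S_1=m^k$, so that $\log(S_1/S_0)=O(m\log m)$. By (F3),
$$h=\frac2\pi\int_{S_0}^{S_1}\sin(2\pi s\ell)\frac{ds}s+O(m^{-k})$$
uniformly on the cube. Therefore (3) gives
$$\nu(h)=\frac2\pi I+O(m^{-k}Z^k),\qquad I=\int_{S_0}^{S_1}\operatorname{Im}\Big[(-i)^ke(s\theta)\prod_j\Phi(sv_j)\Big]\frac{ds}s .$$
Lemma 4 gives $|I|\le Cm^{1-k/2}\log m$, which settles odd $k$. For even $k$ we must show that $|I|\le Cm^{(1-k)/2}\log m$.

Let $S=\min(S_1,\sigma(v_1),\dots,\sigma(v_k))$. The part of $[S_0,S_1]$ above $S$, if there is any, is covered by $O(m\log m)$ intervals $[s,2s]$ with $s\ge S$. On each, apply Lemma 5(b) to a block with $\sigma(v_j)=S$, and Lemma 4 to the other blocks. Each interval contributes $O(m^{-(k+1)/2})$, so the total is as required.

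If $S>S_0$, apply Lemma 5(a) to every block on $[S_0,S]$. The error terms contribute $O(m^{1-k}\log m)$. Each expectation in Lemma 5(a) is real because $q$ is even, and $(-i)^k=\pm1$. The main term is therefore
$$\pm\,\mathrm E\Big[\prod_jq(w\cdot x_j)\int_{S_0}^S\prod_jg(a_js)\,\sin\Big(2\pi s\Big(\theta+\sum_ju_j\cdot x_j\Big)\Big)\frac{ds}s\Big],$$
where the $x_j$ are independent and uniform. The inner integral is $O(1)$ by (2) and (F3).

Since all $w_i\ge\frac12$, the score $w\cdot x$ falls in any given unit interval with probability $O(m^{-1/2})$ (Erdős 1945). Also $|w\cdot x|\le m$ and $|q(y)|\le C/(1+|y|)$. Thus $\mathrm E|q(w\cdot x)|\le Cm^{-1/2}\log m$. The main term is $O(m^{-k/2}\log^km)$, which is within the required bound. □

We can now state the main result.

**Theorem 2** *For all large $n$ there are distributions $\mathcal D_S,\mathcal D_T$ on $\mathcal X$ with*
$$d_{\mathcal H}(\mathcal D_S,\mathcal D_T)\le Cn^{-3/2}\log n\qquad\text{and}\qquad d_{\mathcal H\Delta\mathcal H}(\mathcal D_S,\mathcal D_T)=2 .$$
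*Moreover, there are a source labeling function and two target labeling functions, each giving $\lambda=0$, with the following property. Every learner that knows $\mathcal D_S$, $\mathcal D_T$ and the source labels has expected target error at least $1/2$ for one of the two.*

*Proof* Take $k=2$ and $m=\lfloor n/2\rfloor$, holding any remaining feature constant. Since $\varphi$ is odd, the positive and negative parts of $\nu$ each have mass $Z^2/2$. Normalize them to obtain $\mathcal D_S$ and $\mathcal D_T$. Proposition 1 gives the bound on $d_{\mathcal H}$.

The classifiers $h_1=\operatorname{sign}(w\cdot x_1)$ and $h_2=\operatorname{sign}(w\cdot x_2)$ agree on the support of $\mathcal D_S$ and disagree on the support of $\mathcal D_T$. Hence $d_{\mathcal H\Delta\mathcal H}=2$. Label the source by $h_1$, and the target by either $h_1$ or $h_2$. In both cases $\lambda=0$, and the two target errors of any predictor sum to one. □

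Replacing $\mathcal D_T$ by $(1-t)\mathcal D_S+t\mathcal D_T$ multiplies both divergences by $t$. The same ratio therefore occurs for arbitrarily small divergences.

## 6 Sources with unpredictable features

**Definition 1** For $0<p\le\frac12$, a distribution on $\mathcal X$ is *$p$-unpredictable* if each feature, conditioned on all the others, takes each of its values with probability at least $p$.

Any distribution becomes $p$-unpredictable when its features are flipped independently with probability $p$.

Call an interval $[2^j,2^{j+1})$, with $j\in\mathbb Z$, a *scale*. We show first that a product of classifiers is controlled by the number of scales that their scores occupy, and then that an unpredictable source allows few scales.

Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Let $\beta(y)=\operatorname{sign}(y)(\chi(y)-\chi(2y))$, and put $\beta_J(y)=\sum_{j\in J}\beta(2^{-j}y)$ for finite $J\subset\mathbb Z$. Then $|\beta_J|\le1$. Also $\beta_J(y)=\operatorname{sign}y$ if $|y|\in[2^j,2^{j+1})$ and $j,j+1\in J$.

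**Lemma 6** *For every finitely supported signed measure $\mu$ on $\mathbb R^k$,*
$$\Big|\mu\Big(\prod_{i=1}^k\beta_{J_i}(z_i)\Big)\Big|\le C_k\,|J_1|\cdots|J_k|\,\|\mu\|_{\mathcal H}.$$

*Proof* Rescaling coordinates preserves $\|\mu\|_{\mathcal H}$, so it suffices to treat $f(z)=\prod_i\beta(z_i)$. Fourier inversion in polar coordinates gives
$$f(z)=\int_{|\omega|=1}f_\omega(\omega\cdot z)\,d\omega,\qquad f_\omega(b)=\int_0^\infty t^{k-1}\hat f(t\omega)e(tb)\,dt .$$
The function $t^k\hat f(t\omega)\mathbf 1[t>0]$ and its weak derivative are bounded in $L^2$, uniformly in $\omega$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\int|f_\omega'|\le C_k$. Since $f_\omega$ vanishes at $-\infty$, we have $f_\omega(\omega\cdot z)=\int f_\omega'(b)\mathbf 1[\omega\cdot z>b]\,db$. Now apply (F2). □

**Lemma 7** *Let $x$ be $p$-unpredictable, let $\delta>0$ be at most a small absolute constant, and put $\Lambda=p^{-1}\ln(1/\delta)$. For every score $\ell$ there is a set of $K\le C\Lambda\log n$ scales whose union contains $|\ell(x)|$ with probability at least $1-2\delta$. If the features are also independent, one can take $K\le C\Lambda\log\Lambda$.*

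*Proof* Given in the Appendix. □

**Theorem 3** *Let $0<\delta\le\frac12$ and $\Lambda=p^{-1}\ln(1/\delta)$. Let $\mathcal D_S$ be $p$-unpredictable, and let $\mathcal D_T$ be any distribution on $\mathcal X$ with $d_{\mathcal H}(\mathcal D_S,\mathcal D_T)\le\delta$.*

*(a) We have $d_{\mathcal H\Delta\mathcal H}\le C\delta(\Lambda\log n)^2$.*

*(b) If the source features are independent, then $d_{\mathcal H\Delta\mathcal H}\le C\delta(\Lambda\log\Lambda)^2$.*

*(c) Conversely, let the source be uniform. For every small $\delta$, and all $n$ large enough in terms of $\delta$, some target has $d_{\mathcal H}\le\delta$ and $d_{\mathcal H\Delta\mathcal H}\ge c\,\delta\log^2(1/\delta)$.*

*Proof* Since $d_{\mathcal H\Delta\mathcal H}\le2$, we may assume that $\delta$ is small. Let $\nu=\mathcal D_S-\mathcal D_T$, and let $h_1,\dots,h_k$ have scores $\ell_1,\dots,\ell_k$. Apply Lemma 7 to each score, and let $N_i$ be the event that $|\ell_i|$ misses its $K$ scales. The complement of $N_i$ is a disjoint union of at most $2K$ slabs. Hence $\mathcal D_S(N_i)\le2\delta$ and, by (F2), $\mathcal D_T(N_i)\le(2+4K)\delta$.

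Outside $N_i$ we have $h_i=\beta_{J_i}(\ell_i)$ for a set $J_i$ of size at most $2K$. Apply Lemma 6 to the image of $\nu$ under $(\ell_1,\dots,\ell_k)$. This gives
$$|\nu(h_1\cdots h_k)|\le C_k(2K)^k\delta+2\sum_i(\mathcal D_S+\mathcal D_T)(N_i)\le C_k'K^k\delta . \tag{4}$$
The case $k=2$ proves (a) and (b). Part (c) is proved in the Appendix. □

For a mixture of $r$ such sources, we may take the union of the sets of scales, which multiplies the upper bounds by $r^2$. Part (b) thus covers naive Bayes sources whose feature probabilities lie in $[p,1-p]$.

## 7 Combining multiple hypotheses

Let $\mathcal H_k$ be the class of all Boolean functions of $k$ linear classifiers, so that $d_{\mathcal H_k}=\max_{f\in\mathcal H_k}|(\mathcal D_S-\mathcal D_T)(f)|$. It contains every network with $k$ threshold units in its first layer. The worst-case advantage of this class over linear discriminators depends on the parity of $k$. For $k=2,3,4,5,\dots$ the exponents are $\frac32,2,\frac72,4,\dots$

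**Theorem 4** *For fixed $k\ge2$ and large $n$,*
$$c_k\frac{n^{\gamma_k}}{\log n}\le\sup_{\mathcal D_S\ne\mathcal D_T}\frac{d_{\mathcal H_k}}{d_{\mathcal H}}\le C_k\,n^{\gamma_k}\log^{k-1}n .$$
*Under the assumptions of Theorem 3(b), $d_{\mathcal H_k}\le C_k\,\delta(\Lambda\log\Lambda)^k$ for every $n$.*

*Proof* For the lower bound, take $m=\lfloor n/k\rfloor$ and normalize the positive and negative parts of the measure in Proposition 1. The product of the $k$ block classifiers separates them.

Every member of $\mathcal H_k$ is a linear combination of $2^k$ products of at most $k$ classifiers, with coefficients in $[-1,1]$. It therefore suffices to bound products, and the last claim follows from (4).

Let $j\ge3$ be odd and let $\nu$ be any signed measure on $\mathcal X$. Choose scores for $h_1,\dots,h_j$ as in (F1). Let $\mu$ be the image of $h_j\nu$ under $z=(\ell_1/\ell_j,\dots,\ell_{j-1}/\ell_j)$. The identity
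$$h_j\operatorname{sign}(a\cdot z+b)=\operatorname{sign}\Big(\sum_{i<j}a_i\ell_i+b\ell_j\Big)$$
shows that $\|\mu\|_{\mathcal H}\le\|\nu\|_{\mathcal H}$. Since $j-1$ is even, $\nu(h_1\cdots h_j)=\mu(\prod_i\operatorname{sign}z_i)$. Each $|z_i|$ lies in $[1/W,W]$, so Lemma 6 gives
$$|\nu(h_1\cdots h_j)|\le C_j(n\log n)^{j-1}\|\nu\|_{\mathcal H}.$$
This also holds trivially for $j=1$. For a product of even length, absorb one factor into $\nu$ by Theorem 1 and apply the odd case to the rest. □

Theorem 4 has a consequence for pseudorandomness. Gopalan et al. (2010) show that particular generators fool functions of several halfspaces. We find that *every* distribution that fools single halfspaces on the cube to error $\delta$ also fools all functions of $k$ halfspaces to error $\delta\log^{k+o(1)}(1/\delta)$, for fixed $k$. Low-weight approximation (Servedio 2007; De et al. 2014) does not give this directly. Bounding the target probability that a classifier differs from its approximation is itself a question about $\mathcal H\Delta\mathcal H$.

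## 8 Conclusion

On binary features, the best linear domain classifier does control the divergence in the adaptation bound. The worst-case price is a factor of $n^{3/2}$ up to logarithms, and no learning algorithm avoids it. For unpredictable source features the price is polylogarithmic, and for independent ones it does not depend on the dimension.

Two problems remain. First, Theorems 1 and 2 differ by a factor of $\log^2n$, and parts (b) and (c) of Theorem 3 differ by a factor of $(\log\log(1/\delta))^2$. Second, our upper bounds are for binary features, and Theorem 3 weakens as $p$ decreases. We have not determined the ratio for sparse, normalized count vectors such as those in the experiments of Ben-David et al. (2010a).

## Appendix: Proofs

**Proof of Lemma 3.** Draw the $w_i$ independently and uniformly from $[\frac12,1]$. By symmetry we may assume $t\ge0$. For $t\le1/4$ we have $\langle tw_i\rangle=tw_i\ge t/2$, which suffices.

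For $t\ge1/4$, the number $tw_i$ is uniform on an interval of length at least $1/8$. Hence $\Pr[\langle tw_i\rangle\le10^{-3}]\le1/4$. By Hoeffding's inequality, at least half of the coordinates have $\langle tw_i\rangle>10^{-3}$, except with probability $e^{-m/8}$.

Take a union bound over a grid of spacing $10^{-3}/2$ in $[1/4,e^{m/10}]$. For large $m$ we obtain a vector $w$ such that, for every $t$ in this interval, at least half of the coordinates have $\langle tw_i\rangle\ge10^{-3}/2$. Then $\langle tw\rangle\ge c_0\sqrt m$. □

**Proof of Lemma 4.** Let $\Psi$ be the Fourier transform of $\psi^2$. It is real, continuous, supported in $[-1,1]$, and positive at zero. Since $\psi$ is bounded, for $A\le r\le B$ we have
$$\mathrm E|\psi(r\,w\cdot x)|\ge c\,\mathrm E\,\psi(r\,w\cdot x)^2=\frac cr\int\Psi(t/r)M(tw)\,dt .$$
For $|t|\le1/4$ we have $\Psi(t/r)\ge\Psi(0)/2$ and $M(tw)\ge0$. For $|t|\le1/(10\sqrt m)$ we have $M(tw)\ge1-2\pi^2t^2m\ge1/2$. By Lemma 3, the range $1/4\le|t|\le B$ contributes $O(Be^{-c_0^2m/16})$, which is exponentially small. So the integral is at least $c/\sqrt m$.

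All the numbers $\psi(ry)$ with $r>0$ have the sign of $y$ or vanish. Hence
$$Z=\int_A^B\mathrm E|\psi(r\,w\cdot x)|\,dr\ge\frac{c\ln(B/A)}{\sqrt m}\ge c\sqrt m .$$

For the second claim, let $t_0$ attain $d(\xi)$. For $|t|\le B$, subadditivity gives $\langle(t-t_0)w\rangle\le2\langle\xi-tw\rangle$. Therefore
$$\langle\xi-tw\rangle^2\ge\tfrac12d(\xi)^2+\tfrac18\langle(t-t_0)w\rangle^2 .$$
Lemma 3 gives $\int_{-2B}^{2B}e^{-\langle tw\rangle^2/8}dt\le C/\sqrt m+4Be^{-c_0^2m/8}=O(m^{-1/2})$. The claim follows from $|g|\le C$. □

**Proof of Lemma 5.** Put $R=c_0\sqrt m/5$. Call $s$ *aligned* if $\langle sv-tw\rangle\le R$ for some $|t|\le mB$. The aligned numbers form a closed set containing a neighborhood of zero. Let $\sigma(v)$ be the supremum of those $S$ for which all of $[0,S]$ is aligned.

*(a)* For each $s\in[0,S]$ choose a witness $t(s)$. If $s\le S/2$, subadditivity gives $\langle(2t(s)-t(2s))w\rangle\le3R$. If $s>S/2$, it gives $\langle(2t(s)-t(S)-t(2s-S))w\rangle\le4R$. We have $4R<c_0\sqrt m$ and $4mB\le e^{m/10}$. By Lemma 3, in both cases the multiplier of $w$ has absolute value less than one.

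Let $a=t(S)/S$ and $D(s)=t(s)-as$. The function $D$ is bounded and $D(S)=0$. We have just shown that $2D(s)$ is within one of $D(2s)$ or of $D(2s-S)$. Thus $2\sup|D|\le\sup|D|+1$, so $|t(s)-as|\le1$ throughout $[0,S]$.

Now suppose $|t|\le B$ and $|t-as|>2$. Then $|t-t(s)|>1$, so
$$\langle sv-tw\rangle\ge\langle(t-t(s))w\rangle-R\ge4R.$$
These values of $t$ contribute $O(Be^{-16R^2})=O(m^{-k})$ to $\Phi(sv)$. For $t=as+\tau$ with $|\tau|\le2$, (2) gives $g(t)=g(as)+O(m^{-k})$. Hence
$$\Phi(sv)=g(as)\int_{-2}^2M(su-\tau w)\,d\tau+O(m^{-k}),$$
and the integral equals $\mathrm E[q(w\cdot x)e(su\cdot x)]$.

*(b)* We first prove a fact about sums. If $U\subset[-S,S]$ is compact and symmetric, with Lebesgue measure $|U|>0$, then every $s\in[0,S]$ is a sum of at most $10S/|U|$ elements of $U$.

We use the theorem of Raikov (1939): nonempty compact subsets $V,V'$ of a circle of measure one satisfy $|V+V'|\ge\min(1,|V|+|V'|)$. Let $b=\max U$ and $j=\lceil2b/|U|\rceil$. The $j$-fold sumset of $U\cap[0,b]$ is compact and has full measure in $\mathbb R/b\mathbb Z$, so it is the whole circle. Thus $s$ is a sum of $j$ elements of $U\cap[0,b]$ and at most $j+S/b$ copies of $\pm b$. Since $|U|\le2b\le2S$, we have $2j+S/b\le10S/|U|$, as claimed.

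For an integer $r\ge1$, let $U_r=\{|s|\le S:d(sv)\le r\}$. A sum of at most $R/r$ elements of $U_r$ is aligned, because $R/r\le m$. Since $S>\sigma(v)$, some point of $[0,S]$ is not aligned. It follows that $|U_r|\le10rS/R$. By Lemma 4,
$$\int_0^S|\Phi(sv)|\,ds\le\frac C{\sqrt m}\sum_{r\ge1}e^{-(r-1)^2/2}|U_r|\le\frac{CS}m.\qquad\square$$

**Proof of Lemma 7.** Write $\ell=\theta+w\cdot x$. After multiplying $\ell$ by a positive number, which changes the number of scales by at most a factor of two, we may assume
$$\Pr[|\ell|<1]<\delta\le\Pr[|\ell|\le1].$$
Call a sequence of positive numbers *sparse* if each term is at least 400 times the previous one. A finite set with no sparse subsequence longer than $K$ meets $O(K)$ scales.

*Step 1: the weights have low rank.* Let $D$ be a maximal set of indices such that every nontrivial $\{0,\pm1\}$-combination of $(w_j)_{j\in D}$ has absolute value greater than one. Given the features outside $D$, at most one assignment to those in $D$ gives $|\ell|\le1$. By the chain rule, $\delta\le(1-p)^{|D|}$, so $|D|\le\Lambda$. By maximality, for every $i$,
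$$w_i=\sum_{j\in D}m_{ij}w_j+r_i,\qquad m_{ij}\in\{0,\pm1\},\quad|r_i|\le1 . \tag{5}$$

*Step 2: the general case.* By (5), $\ell$ is within $n$ of $\ell'=\theta+\sum_{j\in D}z_j(x)w_j$, where the $z_j(x)$ are integers in $[-n,n]$. Take a sparse sequence of $K$ values of $|\ell|$, all at least $2n$. The corresponding values of $|\ell'|$ have consecutive ratios greater than two, so they have $2^K$ distinct subset sums. Each sum is an integer combination of $\theta$ and $(w_j)_{j\in D}$ with coefficients in $[-nK,nK]$. Hence $2^K\le(2nK+1)^{|D|+1}$. Since $|D|\le\min(n,\Lambda)$, this gives $K=O(\Lambda\log n)$. The interval $[1,2n]$ meets $O(\log n)$ further scales, which proves the first claim.

From now on the features are independent. Put $b=1/400$ and $\eta=b/(2\sqrt\Lambda)$, and let
$$\Gamma=\{\xi\in[-b,b]:\langle\xi w\rangle\le\eta\}.$$

*Step 3: $\Gamma$ is not too small.* If $p_i=\Pr[x_i=1]$, then $|\mathrm E\,e(zx_i)|^2=1-4p_i(1-p_i)\sin^2(2\pi z)$. Hence $|\mathrm E\,e(\xi\ell)|\le\exp(-16p\langle\xi w\rangle^2)$. Let $\Omega=\{|\xi|\le\frac12:\langle\xi w\rangle^2\le\Lambda\}$. Since $\kappa$ is nonnegative and bounded below on $[-1,1]$,
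$$c\delta\le\mathrm E\,\kappa(\ell)\le\int_{-1/2}^{1/2}|\mathrm E\,e(\xi\ell)|\,d\xi\le|\Omega|+\delta^{16}.$$
So $|\Omega|\ge c\delta$ for small $\delta$.

Partition $\Omega$ according to the position of $\xi$, to accuracy $b$, and of each $\xi w_j$ modulo $\frac12$ for $j\in D$, to accuracy $b/\Lambda$. There are at most $(C\Lambda)^{\Lambda+1}$ cells. Take a cell of largest measure and a point $\xi_0$ in it. For $\xi$ in this cell, put $\zeta=\xi-\xi_0$. For $j\in D$ we have $\zeta w_j\equiv\alpha_j$ modulo $\frac12$, with $|\alpha_j|\le b/\Lambda$. By (5), for every $i$,
$$\zeta w_i\equiv a_i(\xi):=\sum_{j\in D}m_{ij}\alpha_j+\zeta r_i,\qquad|a_i(\xi)|\le2b<\tfrac14 .$$
Thus $\|a(\xi)\|_2=\langle\zeta w\rangle\le2\sqrt\Lambda$. Moreover, all the vectors $a(\xi)$ lie in one subspace of dimension at most $\Lambda+1$.

The ball of radius $2\sqrt\Lambda$ in that subspace is covered by $(C\Lambda)^{\Lambda+1}$ balls of diameter $\eta$. Take the ball whose preimage in the cell has largest measure. The difference of any two points of this preimage lies in $\Gamma$. Therefore
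$$|\Gamma|\ge c\delta\,(C\Lambda)^{-2\Lambda-2}\ge e^{-C\Lambda\log\Lambda}. \tag{6}$$

*Step 4: typical values of $\ell$.* Fix $\xi\in\Gamma$. Modulo $\frac12$ we have $\xi\ell\equiv\xi\theta+a\cdot x$ for some $a$ with $\|a\|_2\le\eta$. By Hoeffding's inequality, the event $|a\cdot(x-\mathrm Ex)|\le b$ fails with probability at most $2e^{-2\Lambda}\le\delta/10$. This event therefore contains a point with $|\ell|\le1$, and at that point $|\xi\ell|\le b$. Hence $\langle\xi\ell\rangle\le3b$ throughout the event.

Call $y$ *typical* if $\langle\xi y\rangle\le3b$ for at least nine tenths of $\Gamma$, by measure. By Markov's inequality, $|\ell|$ is typical with probability at least $1-\delta$. So $|\ell|$ is typical and at least one with probability at least $1-2\delta$.

*Step 5: typical values occupy few scales.* Let $1\le y_1<\dots<y_K$ be a sparse sequence of typical values. By Markov's inequality, at least half of $\Gamma$ satisfies $\langle\xi y_j\rangle\le3b$ for at least $K/2$ indices $j$.

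The set $\{\xi:\langle\xi y\rangle\le3b\}$ consists of intervals of length $6b/y$ with spacing $1/(2y)$. An interval of length $L\ge1/y$ meets at most $4Ly$ of them, and these have total length at most $24bL\le L/16$. Since $6b/y_j\ge1/y_{j+1}$, this estimate can be iterated along any subsequence, starting from $[-\frac12,\frac12]$.

Any fixed collection of at least $K/2$ of the conditions thus holds on a subset of $[-\frac12,\frac12]$ of measure at most $4^{-K}$. Summing over collections gives $|\Gamma|/2\le2^{-K}$. By (6), $K=O(\Lambda\log\Lambda)$. □

**Proof of Theorem 3(c).** Let $J=\lfloor\frac12\log_2(1/\delta)\rfloor$ and
$$\varphi_0(y)=\frac{\chi(2y)-\chi(2^{J+1}y)}y .$$
This function is smooth, odd and supported in $[-1,1]$. It satisfies $y\varphi_0(y)\ge0$, $|\varphi_0|\le2^{J+1}$ and $\int|\varphi_0|=2J\ln2$.

Its sine transform $g_0(t)=\int\varphi_0(y)\sin(2\pi ty)\,dy$ is the difference of two dilates of a function with integrable derivative $2\pi\hat\chi$. Hence $\sup|g_0|+\operatorname{Var}g_0\le C$. By (F3), for all $a,a',b$,
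$$\iint\varphi_0(y)\varphi_0(y')\operatorname{sign}(ay+a'y'+b)\,dy\,dy'=-\frac2\pi\int_0^\infty g_0(as)g_0(a's)\sin(2\pi sb)\frac{ds}s=O(1).$$

Let $\phi$ be the standard normal density, and put
$$f(y,y')=c\,\delta\,\frac{\varphi_0(y)\varphi_0(y')}{\phi(y)\phi(y')}.$$
For a small absolute constant $c$ we have $|f|\le1$. We also have $|\mathrm E fh|\le\delta/2$ for every linear classifier $h$ on the plane, under the standard Gaussian.

Split the features into two halves, and let $Y,Y'$ be their sums, normalized to have variance one. Let $\mathcal D_T$ have density $1+f(Y,Y')$ with respect to the uniform source. This is a probability distribution because $f$ is odd in $y$. The classifiers $\operatorname{sign}Y$ and $\operatorname{sign}Y'$ give
$$d_{\mathcal H\Delta\mathcal H}\ge\mathrm E|f(Y,Y')|\longrightarrow c\,\delta\,(2J\ln2)^2\qquad(n\to\infty).$$

It remains to show that $d_{\mathcal H}\le\delta$ for large $n$. We use the critical index decomposition from the proof of the main theorem of Servedio (2007). For every $\tau>0$ there is $N(\tau)$ such that each $h=\operatorname{sign}(\theta+v\cdot x)$ has a set of at most $N(\tau)$ *head* coordinates with one of two properties:

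* $h$ differs from a function of the head with probability at most $\tau$; or
* the vector $v'$ of the remaining weights is nonzero and $\|v'\|_\infty\le\tau\|v'\|_2$.

Suppose that $|\mathrm E f(Y,Y')h_n|>\delta$ for some $h_n\in\mathcal H$ and infinitely many $n$. Let $\tau_n\to0$ so slowly that $N(\tau_n)=o(\sqrt n)$. Fixing the head then changes $Y$ and $Y'$ by $o(1)$. If the first property holds infinitely often, uniform continuity of $f$ gives $\mathrm Efh_n\to0$ along that subsequence, a contradiction.

Otherwise, fix a head assignment under which the conditional expectation of $fh_n$ exceeds $\delta$ in absolute value. Let $U=v'\cdot x/\|v'\|_2$. Pass to a subsequence along which the covariance matrix of $(Y,Y',U)$ converges, and along which the normalized threshold converges in $[-\infty,\infty]$. By Lindeberg's theorem, $(Y,Y',U)$ has a Gaussian limit.

In this limit $Y$ and $Y'$ are independent standard normals. The variable $U$ has variance one and equals $aY+a'Y'+V$, with $V$ independent of $(Y,Y')$. Since $U$ has no atom at the threshold, the conditional expectations converge to their Gaussian counterpart. Conditioning on $V$ bounds its absolute value by $\delta/2$, which is again a contradiction. □
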